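# How Much Memory Does Noise Reuse Need? A Staircase Trade-off Between Stored Bits and Differential-Privacy Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server that remembers its noisy responses can answer repeated queries at no further privacy cost. The blockchain system of Zhao et al. does this by recording a response for each of the $k$ requests that consume budget. We determine how far this storage can be reduced. Our server may reread the dataset, the request log and a public random beacon, and may compute without limit, but it carries only $B$ other bits between requests. Every response must meet its requested mean squared error. Cost is the squared Gaussian differential-privacy parameter for adding or removing a record, up to statistical error $k^{-3}$. Fix the budget and let $B=k^\beta$, where $0<\beta<1$ and $1/\beta$ is not an integer. We prove that, as $k\to\infty$, the least worst-case cost tends to exactly $\lceil 1/\beta\rceil$ times the cost of recording everything. The upper bound uses a public state and tolerates adaptive analysts. The lower bound holds for secret states, biased responses and non-adaptive analysts. In particular, on some workloads that ask each of $k$ queries twice, $o(k)$ bits give asymptotically no saving over independent noise.

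## I. Introduction

Statistical databases are often asked the same question many times. Under differential privacy (DP), answering each request with fresh noise is wasteful, because the analyst can average the noise away. Zhao et al. [1] avoid this by keeping old Gaussian responses on a blockchain and reusing them. Each query is then charged only for its most accurate request.

The saving is paid for in storage: at least one response is kept for every distinct query. Other reuse methods and DP caches also retain noisy answers [2]–[5]. It is not evident that this is necessary. The server still holds the data, and the requests are logged anyway for auditing. A short hint might let it regenerate all its old responses.

We show that short hints exist, and that their use has an exact price. One seed of logarithmic length can regenerate any batch of Gaussian responses, even if the seed is published. When requests arrive one at a time, seeds accumulate, and replacing several seeds by one means paying for their queries again. Our lower bound shows that no method avoids these repeated payments.

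**Contributions.** Our results concern information-theoretic privacy. The server has unlimited computation and free access to the dataset, the request log and public randomness. Let $k$ bound the number of requests that [1] would charge for. For a fixed budget, a fixed integer $\ell$, a fixed $\eta>0$ and statistical error $k^{-3}$, we prove the following.

- First, $O(k^{1/\ell}\log k)$ public bits suffice to answer arbitrarily many requests at $(1+\eta)\ell$ times the cost charged in [1]. This does not depend on the dimension of the queries (Theorem 1).
- Second, for $\ell\ge2$ and add/remove neighbors, every scheme that meets the requested mean squared errors with $o(k^{1/(\ell-1)})$ bits pays a factor of at least $\ell-o(1)$ in the worst case. The hard workloads ask each query only $\ell$ times, so independent noise is asymptotically optimal on them (Theorem 2).
- Third, the optimal factor for $B=k^\beta$ therefore tends to $\lceil1/\beta\rceil$ when $0<\beta<1$ and $1/\beta$ is not an integer. It is $\Theta(\log k/\log B)$ for $\ln^3k\le B\le\sqrt k$ (Corollary 1).

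**Organization.** Section II fixes the privacy notions. Section III gives the model, the algorithm and both bounds. Section IV treats obstacles to implementation, Section V covers earlier work, and Sections VI and VII close the paper. Proofs are in the Appendix.

**Notation.** We write $\mathrm{TV}$ for total variation distance, $\mathrm{KL}$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information and $H_2$ for binary entropy. Information is in nats. Table I lists the main parameters.

*Table I. Main parameters.*

| Symbol | Meaning |
|---|---|
| $k$ | bound on the number of paid requests |
| $V$ | bound on the cost charged in [1] |
| $B$ | bits of state kept between requests |
| $(W,\delta)$ | privacy cost of a scheme |
| $\ell,\ r$ | number of levels and branching factor |

## II. Preliminaries

### A. Differential Privacy

Two datasets are neighbors if one is obtained from the other by adding a record. A Gaussian mechanism has privacy loss distributed as $\mathcal N(W/2,W)$ for some $W$. We use $W$ as the unit of cost. It is proportional to the squared $\epsilon$ that is tracked in [1].

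**Definition 1 (Privacy cost).** A pair of distributions is *$W$-Gaussian* if a single randomized map takes $\mathcal N(\sqrt W,1)$ to the first and $\mathcal N(0,1)$ to the second. Let $P,P'$ denote the laws of an analyst's view on an ordered pair of neighbors.

- A scheme has *cost* $(W,\delta)$ if, for every such pair, there is $\widetilde P$ with $\mathrm{TV}(P,\widetilde P)\le\delta$ such that $(\widetilde P,P')$ is $W$-Gaussian.
- It has *weak cost* $(W,\delta)$ if the same holds with the last condition replaced by $\mathrm{KL}(\widetilde P\Vert P')\le W/2$.

**Remark 1.** Cost $(W,0)$ is $\sqrt W$-Gaussian DP [6]. Cost $(W,\delta)$ implies weak cost $(W,\delta)$. It also implies $(W/2+\sqrt{2W\ln(1/\delta')},\ \delta+\delta')$-DP for every $\delta'\in(0,1)$.

In the other direction, $\rho$-zero-concentrated DP gives weak cost $(2\rho,0)$, and $(\epsilon,\delta)$-DP gives weak cost $(\epsilon^2,\delta)$. For the latter, write $P=(1-\delta)A+\delta E$ and $P'=(1-\delta)A'+\delta E'$ with $A,A'$ purely $\epsilon$-indistinguishable [7]. Then $\widetilde P=(1-\delta)A+\delta E'$ satisfies $\mathrm{KL}(\widetilde P\Vert P')\le\epsilon^2/2$ [8]. Our upper bound is on cost and our lower bound is on weak cost.

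**Lemma 1 (Fully adaptive composition, Smith and Thakurta [9]).** Consider a process with a bounded number of steps. Each step chooses a number $c$ from the past observations and independent coins. It then observes a sample of $\mathcal N(c,1)$ under the first hypothesis, or of $\mathcal N(0,1)$ under the second. If $\sum c^2\le W$ always, then the two laws of the transcript form a $W$-Gaussian pair.

### B. Noise Reuse

A *request* $(Q,\sigma)$ consists of a vector-valued query $Q$, with $\ell_2$-sensitivity $\Delta_Q$, and a noise level $\sigma>0$. It is *paid* if $Q$ is new, or if $\sigma$ is smaller than in every earlier request for $Q$. These are Cases 1 and 2B of [1]. The *charge* of a request sequence is
$$\sum_Q \Delta_Q^2/\sigma_{\min}(Q)^2,$$
where $\sigma_{\min}(Q)$ is the least level requested for $Q$. Up to normalization, this is the amount that [1] deducts from its budget.

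A *$(k,V)$-workload* is a finite request sequence with at most $k$ paid requests and charge at most $V$. The number of unpaid requests is unrestricted.

## III. System Description

### A. System Architecture

*Request log:* All requests are recorded publicly. A request is rejected if it would violate the limits $k$ and $V$. Responses go to the analyst and are not logged.

*Beacon:* After each request, a fresh infinite random string is published and remains readable. It is independent of the data and of the past. We identify it with the random objects generated from it.

*State:* A rewritable string of $B$ bits. Its initial value may be random and may depend on the dataset $D$.

*Server:* On each request, the server reads $D$, the log, the beacon values and the state. Using fresh secret coins, it outputs a response and a new state. It retains nothing else.

We call this a *$B$-bit scheme*. It is *accurate* if, for every dataset and every fixed $(k,V)$-workload, each coordinate of the response to each request $(Q,\sigma)$ has mean squared error at most $\sigma^2$.

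### B. Adversary Model

The analyst is computationally unbounded. Its view consists of its own coins, the requests, the responses and the beacon values. If the state is *public*, the view also contains every value the state ever takes.

The upper bound allows adaptive analysts and a public state. The lower bound uses workloads fixed in advance and lets the state be secret.

### C. An Algorithm Based on Storing Seeds

Fix integers $k\ge2$ and $\ell\ge1$, a budget $V>0$, and $\eta,\delta\in(0,1)$. Put
$$W=(1+\eta)\ell V,\qquad \gamma=\frac{\eta\delta^2e^{-W}}{24k},\qquad \zeta=\sqrt{2\ln(1/\gamma)},$$
$$s=\frac{\sqrt V/2+\zeta}{\sqrt\eta},\qquad b=\left\lceil\log_2\frac{e^{2s\zeta}}{\gamma^3}\right\rceil,\qquad r=\lceil k^{1/\ell}\rceil .$$

Let $\nu$ be the law of $\gamma e^{s(Z-\zeta)}$, where $Z\sim\mathcal N(0,1)$. Let $\nu_0$ be this law conditioned on $|Z|\le\zeta$. Let $g$ be the density of $\nu_0$ with respect to the exponential distribution of mean one.

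**Drawing and decoding a seed.** For $\theta\in\mathbb R^d$, let $\varphi_\theta$ be the density of $\mathcal N(\theta,\mathrm{Id})$. Read the current beacon value $\omega$ as $2^b$ independent unit-rate Poisson processes $\Pi_\kappa$ on $\mathbb R^d\times(0,\infty)$. Define
$$w_\kappa(\theta)=\min_{(y,v)\in\Pi_\kappa} v/\varphi_\theta(y),$$
and let $Y_\kappa(\theta)$ be the minimizing $y$. This is the Poisson functional representation [10].

The procedure $\mathrm{Draw}(\theta)$ picks a seed $\kappa$ with probability proportional to $g(w_\kappa(\theta))$, or uniformly if all these weights vanish. The seed *decodes* to $Y_\kappa(\theta)$. Decoding requires $\theta$, which the server can recompute from $D$.

**Algorithm 1** (answering a request $(Q,\sigma)$).

1. If this is the $p$-th paid request, do the following.
   - Set $\lambda_p=\sigma^{-2}-\sigma_{\rm old}^{-2}$. Here $\sigma_{\rm old}$ is the least earlier level for $Q$, or $\infty$ if $Q$ is new. Define $\theta_p=\sqrt{\lambda_p}\,Q(D)$.
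   - Let $i\le\ell-1$ be the largest integer such that $r^i$ divides $p$. Form the level-$i$ block $C=\{p-r^i+1,\dots,p\}$.
   - Erase the seeds of blocks contained in $C$. Store the seed $\mathrm{Draw}((\theta_q)_{q\in C})$ for $C$.
2. Decode each stored seed, using the beacon value with which it was drawn. This gives a vector $y_q$ for every paid request $q$.
3. With sums taken over the paid requests for $Q$, put $\Lambda=\sum_q\lambda_q$ and return
$$\Lambda^{-1}\sum_q\sqrt{\lambda_q}\,y_q+\mathcal N\big(0,(\sigma^2-\Lambda^{-1})\mathrm{Id}\big).$$

The weights and the block layout are determined by the log, so only the seeds occupy the state. Table II gives an example.

*Table II. Stored blocks for $k=9$, $\ell=2$, $r=3$.*

| Paid requests so far | Blocks with a stored seed |
|---|---|
| 2 | {1}, {2} |
| 3 | {1,2,3} |
| 5 | {1,2,3}, {4}, {5} |
| 6 | {1,2,3}, {4,5,6} |
| 8 | {1,2,3}, {4,5,6}, {7}, {8} |

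### D. Explaining the Seed Rule

A uniform seed would be unsafe to publish. The analyst could decode it on both neighboring datasets and compare the results with the response. The weights $g$ select seeds whose minimizing point wins by a large, randomized margin. Such a seed reveals little more than the Gaussian sample and a very noisy version of its log-density.

**Lemma 2.** Call $(\omega,\kappa,Y_\kappa(\theta))$ the *outcome* of $\mathrm{Draw}(\theta)$.

(i) The decoded vector has exactly the law $\mathcal N(\theta,\mathrm{Id})$.

(ii) Suppose $a=\|\theta-\theta'\|_2\le\sqrt V$. There are a two-step process as in Lemma 1, with $\sum c^2\le(1+\eta)a^2$, and a randomized map of its transcript with the following property. Under the two hypotheses, the output is within total variation $4\gamma$ of the outcomes of $\mathrm{Draw}(\theta)$ and $\mathrm{Draw}(\theta')$, respectively.

*Proof.* See Appendix A.

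### E. Analyzing the Total Privacy Cost

**Theorem 1 (Upper bound).** Algorithm 1 uses at most $\ell\lceil k^{1/\ell}\rceil b$ bits of state, where
$$b=O\Big(\eta^{-1/2}\big(\ell V+\ln\tfrac{k}{\eta\delta}\big)\Big).$$
On every fixed $(k,V)$-workload, the response to $(Q,\sigma)$ has law $\mathcal N(Q(D),\sigma^2\mathrm{Id})$. With its state public, the algorithm has cost $((1+\eta)\ell V,\delta)$ against every adaptive analyst.

*Proof.* See Appendix B.

### F. A Matching Lower Bound

**The hard workloads.** Take integers $\ell,r\ge2$ and $M\ge1$. Put $k=r^{\ell-1}$, $N=kM$ and $\sigma^2=k/V$. Records lie in $\{-1,1\}^N$. The query $Q_j$ is the sum of column $j$, so it has sensitivity one.

Split the columns into $k$ groups of size $M$. A workload is specified by $J=(j_1,\dots,j_k)$, with $j_t$ in group $t$. To *ask $t$* means to request $(Q_{j_t},\sigma)$.

For $0\le i<\ell$, partition $\{1,\dots,k\}$ into consecutive level-$i$ blocks of size $r^i$. The *review* of a block asks each of its members once. The *phase* of a level-$0$ block is its review. The phase of a higher block consists of the phases of its $r$ children, followed by its own review. The workload is the phase of the top block. For $r=2$ and $\ell=3$, the order is
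$$1,\ 2,\ (1,2),\ 3,\ 4,\ (3,4),\ (1,2,3,4).$$

Each query is asked $\ell$ times. The charge is $V$, while independent Gaussian noise costs $\ell V$.

**Theorem 2 (Lower bound).** Let $0<\xi<1/10$, $B\ge1$, $M=\lceil\ell/\xi^2\rceil$ and
$$r\ge 2\ell(B+\ell V)/\xi^3 .$$
If an accurate $B$-bit scheme with secret state has weak cost $(W,\delta)$, with $\delta\le1/2$, on all the workloads above, then
$$W\ge(1-10\xi)\,\ell V-2\delta N-2H_2(\delta).$$

*Proof.* See Appendix C.

The proof follows the analyst's estimate of one record. An accurate review must correlate with that record. The state is too small for the review to obtain this correlation by repeating what its $r$ children disclosed. Each level must therefore disclose new information.

To combine the bounds, fix $V$. Let $h(k,B)$ be the infimum of the factors $h$ such that every record universe and query family admit an accurate $B$-bit scheme of cost $(hV,k^{-3})$ against all analysts.

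**Corollary 1 (The staircase).** For every $V>0$ and $\eta\in(0,1)$ there is a constant $c_0$ such that, for all large $k$ and $2c_0\ln^2k\le B\le k/(c_0\ln k)$,
$$(1-\eta)\left\lceil\frac{\ln k}{\ln(c_0B\ln k)}\right\rceil\le h(k,B)\le(1+\eta)\left\lceil\frac{\ln k}{\ln\big(B/(c_0\ln^2k)\big)}\right\rceil .$$
In particular, if $0<\beta<1$ and $1/\beta$ is not an integer, then
$$\lim_{k\to\infty}h(k,\lfloor k^\beta\rfloor)=\lceil1/\beta\rceil .$$
These statements hold for both public and secret states.

*Proof.* See Appendix D.

**Remark 2.** The limiting factor is $2$ with $k^{0.99}$ bits, still $2$ with $k^{0.51}$ bits, and $3$ with $k^{0.49}$ bits. Theorems 1 and 2 locate each fixed step within a factor $O(\log k)$ in memory.

## IV. Implementation Challenges

*Access to public randomness.* An infinite beacon is an idealization. For finitely many datasets, it can be replaced by a fixed table that does not depend on the actual dataset, as in Newman's argument [11].

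**Proposition 1.** Suppose the datasets range over a finite set $\mathcal D$, the requests range over a countable set, and the queries have dimension at most $d$. Then there is an accurate scheme without a beacon that has cost $((1+\eta)^2\ell V,\delta)$ against adaptive analysts. Its public state has
$$\ell\lceil k^{1/\ell}\rceil\cdot O\big(b+\ln\ln(3d|\mathcal D|)\big)$$
bits. Its responses need not be exactly Gaussian.

*Proof.* See Appendix E.

*Computation and server access.* We claim no efficient implementation of $\mathrm{Draw}$ or of the table. Also, Algorithm 1 reads the dataset on every request, whereas [1] answers unpaid requests without the server. The algorithm serves to show that Theorem 2 is sharp. The lower bound applies to efficient systems as well.

## V. Related Work

### A. Comparison with Zhao et al. [1]

- The system of [1] attains factor one by storing whole responses. Theorem 2 with $\ell=2$ shows that $\Omega(k)$ bits are needed for any fixed factor below two. Near its own privacy cost, its linear dependence on $k$ cannot be improved.
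- Theorem 1 with $\ell=1$ replaces each stored response, of any dimension, by $b$ bits at factor $1+\eta$. With $\ell=2$, a fixed budget and $\delta=k^{-3}$, the whole state shrinks to $O(\sqrt k\log k)$ bits.
- The optimality result of [1] concerns the fraction of one old noise to reuse. Theorem 2 covers arbitrary encodings and arbitrary response distributions.

### B. Other Related Work

**Reuse and caching.** Gradual release [2] and lossless multiple release [3] couple responses across privacy levels. The caches in [4], [5] also exploit relations among queries. To our knowledge, the privacy cost of reuse has not previously been determined as a function of the number of retained bits.

**Memory lower bounds.** Dinur et al. [12] and Epasto, Lyu and Manurangsi [13] prove space lower bounds for private algorithms that cannot reread their input. Our server can reread all of its input, so the only thing it must remember is its own noise. Dwork, Naor and Vadhan [14] separate stateless from stateful mechanisms by the number of counting queries they can answer.

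**Randomness of private mechanisms.** Canonne, Su and Vadhan [15], Ghentiyala [16], and Kalinin and Pagh [17] reduce the randomness used by a release. Storing the coins of such a mechanism is one way to repeat its output. Here coins are free and memory can be overwritten, so randomness lower bounds do not directly apply.

**Techniques.** Randomizing a Poisson functional representation to protect privacy is due to Liu et al. [18]. Their decoder does not have the data. Ours does, and our selection rule differs. The merging schedule follows Bentley and Saxe [19], and paying once per level is familiar from tree-based continual counting [20]. The lower bound combines the correlation argument of tracing attacks [21] with a level-by-level information argument in the spirit of Pătraşcu and Demaine [22].

## VI. Discussion and Future Work

### A. The Privacy Notion

Noise can be replayed from a pseudorandom generator [23]. With a short secret key, this offers computational privacy, which Theorem 2 does not restrict. By Remark 1, the theorem does apply to $(\epsilon,\delta)$-DP, but we do not claim a sharp constant for a single pair $(\epsilon,\delta)$. Theorem 1 holds for any neighbor relation. The sharp lower bound is proved only for adding or removing a record.

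### B. Open Questions

We have not determined the factor inside the narrow windows around $B=k^{1/\ell}$. It is also open whether polynomial-time schemes can attain the staircase.

## VII. Conclusion

We have determined the asymptotic trade-off between memory and privacy cost for a server that can reread its data, its request log and public randomness. Away from the transition points, $k^\beta$ bits multiply the worst-case cost of noise reuse by $\lceil1/\beta\rceil$. A public state attains this factor, and a secret state cannot improve it.

## References

[1] Y. Zhao, J. Zhao, J. Kang, Z. Zhang, D. Niyato, S. Shi and K.-Y. Lam, "A blockchain-based approach for saving and tracking differential-privacy cost," arXiv:2001.09259.

[2] F. Koufogiannis, S. Han and G. Pappas, "Gradual release of sensitive data under differential privacy," *J. Privacy and Confidentiality*, 2016.

[3] J. D. Andersson, L. Retschmeier, B. Nelson and R. Pagh, "Private lossless multiple release," arXiv:2505.22449.

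[4] M. Mazmudar et al., "Cache me if you can: Accuracy-aware inference engine for differentially private data exploration," arXiv:2211.15732.

[5] K. Kostopoulou et al., "Turbo: Effective caching in differentially-private databases," arXiv:2306.16163.

[6] J. Dong, A. Roth and W. Su, "Gaussian differential privacy," *J. Royal Statistical Society B*, 2022.

[7] P. Kairouz, S. Oh and P. Viswanath, "The composition theorem for differential privacy," *IEEE Trans. Information Theory*, 2017.

[8] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," TCC, 2016.

[9] A. Smith and A. Thakurta, "Fully adaptive composition for Gaussian differential privacy," arXiv:2210.17520.

[10] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Information Theory*, 2018.

[11] I. Newman, "Private vs. common random bits in communication complexity," *Information Processing Letters*, 1991.

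[12] I. Dinur, U. Stemmer, D. Woodruff and S. Zhou, "On differential privacy and adaptive data analysis with bounded space," arXiv:2302.05707.

[13] A. Epasto, X. Lyu and P. Manurangsi, "Keeping a secret requires a good memory: Space lower-bounds for private algorithms," arXiv:2602.12209.

[14] C. Dwork, M. Naor and S. Vadhan, "The privacy of the analyst and the power of the state," FOCS, 2012.

[15] C. Canonne, F. Su and S. Vadhan, "The randomness complexity of differential privacy," ITCS, 2025.

[16] S. Ghentiyala, "Efficient derandomization of differentially private counting queries," arXiv:2510.16959.

[17] N. Kalinin and R. Pagh, "Dithered Gaussian mechanism for randomness-efficient differential privacy," arXiv:2607.06320.

[18] Y. Liu, W.-N. Chen, A. Özgür and C. T. Li, "Universal exact compression of differentially private mechanisms," arXiv:2405.20782.

[19] J. Bentley and J. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, 1980.

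[20] C. Dwork, M. Naor, T. Pitassi and G. Rothblum, "Differential privacy under continual observation," STOC, 2010.

[21] C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan, "Robust traceability from trace amounts," FOCS, 2015.

[22] M. Pătraşcu and E. Demaine, "Logarithmic lower bounds in the cell-probe model," *SIAM J. Computing*, 2006.

[23] N. Kalinin, R. McKenna, R. Pagh and C. Lampert, "DP-λCGD: Efficient noise correlation for differentially private model training," arXiv:2601.22334.

## Appendix

### A. Proof of Lemma 2

(i) The map $(y,v)\mapsto(y,v/\varphi_\theta(y))$ takes each $\Pi_\kappa$ to a Poisson process of intensity $\varphi_\theta(y)\,dy\,dw$. This is a rate-one process in $w$ with independent $\mathcal N(\theta,\mathrm{Id})$ marks. Thus the $w_\kappa$ are exponential, the $Y_\kappa$ are Gaussian, and all of them are independent. The selection uses only the $w_\kappa$ and independent coins, which proves (i).

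(ii) We have $\mathbb P[|Z|>\zeta]\le e^{-\zeta^2/2}=\gamma\le1/4$ and $s\ge1$. The law $\nu_0$ is supported on $[\gamma e^{-2s\zeta},\gamma]$. Hence
$$\max g\le\frac{e^{\gamma}}{(1-\gamma)s\sqrt{2\pi}}\cdot\frac{e^{2s\zeta}}{\gamma}\le\frac{e^{2s\zeta}}{\gamma}\le\gamma^22^b .$$
So the average $\bar g=2^{-b}\sum_\kappa g(w_\kappa)$ has mean one and variance at most $\gamma^2$.

We modify the outcome three times, each time by at most $\gamma$ in total variation.

1. Take as reference measure a uniform $\kappa$ with independent Poisson processes. The outcome has density $g(w_\kappa)/\bar g$ where $\bar g>0$, and density one elsewhere. Replace this density by $g(w_\kappa)$. The distance is $\frac12\mathbb E|\bar g-1|\le\gamma/2$. Now $\kappa$ is uniform, the other processes are unaffected, and $(Y,w)=(Y_\kappa,w_\kappa)$ has law $\mathcal N(\theta,\mathrm{Id})\otimes\nu_0$. Given $(Y,w)$, the rest of $\Pi_\kappa$ is Poisson on $\{v>w\varphi_\theta(y)\}$.
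2. Add to $\Pi_\kappa$ a fresh unit-rate process on the complementary region, keeping $Y$ as the reported vector. That region has volume $w\le\gamma$, so a point is added with probability at most $\gamma$. Now $\Pi_\kappa$ is the union of the point $(Y,w\varphi_\theta(Y))$ and an independent unit-rate process.
3. In this description, draw $w$ from $\nu$ instead of $\nu_0$.

The result is a randomized function, not depending on $\theta$, of the pair $(Y,U)$, where
$$Y\sim\mathcal N(\theta,\mathrm{Id}),\qquad U=\ln\varphi_\theta(Y)+\ln\gamma+s(Z-\zeta)$$
and $Z$ is an independent standard Gaussian. The same holds for $\theta'$.

Let $\Psi=\ln(\varphi_\theta/\varphi_{\theta'})$. Given $Y$, observing $U$ is equivalent to observing
$$\zeta+\big(U-\ln\varphi_{\theta'}(Y)-\ln\gamma\big)/s .$$
This equals $Z+\Psi(Y)/s$ under $\theta$, and $Z$ under $\theta'$. Under $\theta$ we have $\Psi(Y)\sim\mathcal N(a^2/2,a^2)$. So with probability at least $1-\gamma$,
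$$|\Psi(Y)|/s\le a(a/2+\zeta)/s\le a\sqrt\eta .$$
Clipping the shift $\Psi(Y)/s$ to $[-a\sqrt\eta,a\sqrt\eta]$ therefore changes the law by at most another $\gamma$.

The component of $Y-\theta'$ along $\theta-\theta'$ is a step of Lemma 1 with $c=a$. The orthogonal components are independent coins with the same law under both hypotheses. The clipped observation is a second step with $c^2\le\eta a^2$. ∎

### B. Proof of Theorem 1

*State.* After $p$ paid requests, the stored blocks partition $\{1,\dots,p\}$. At each level below $\ell-1$, their number is a base-$r$ digit of $p$. At level $\ell-1$ there are $\lfloor p/r^{\ell-1}\rfloor\le r$ of them. So at most $\ell r$ seeds are stored. The bound on $b$ follows from $2s\zeta=(\sqrt V\zeta+2\zeta^2)/\sqrt\eta$.

*Accuracy.* On a fixed workload, different blocks use independent beacon values and coins. By Lemma 2(i), the $y_q$ are independent with laws $\mathcal N(\theta_q,\mathrm{Id})$. The weights of $Q$ telescope to $\Lambda=\sigma_{\min}(Q)^{-2}\ge\sigma^{-2}$, where the minimum is over the requests so far. Thus $\Lambda^{-1}\sum_q\sqrt{\lambda_q}\,y_q$ has law $\mathcal N(Q(D),\Lambda^{-1}\mathrm{Id})$, and the response has the stated law.

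*Privacy.* Fix neighbors $D,D'$ and an analyst, and let $P,P'$ be the laws of the view. A stored seed always decodes to the same vector. So, apart from the outcomes of the draws, the interaction evolves by rules that do not involve the dataset.

Each draw uses a fresh beacon value. Its two possible means $\theta,\theta'$ are determined by the log. For a block $C$, writing $\Delta_q$ for the sensitivity of the $q$-th paid request,
$$\|\theta-\theta'\|_2^2\le\sum_{q\in C}\lambda_q\Delta_q^2 .$$
The sum of $\lambda_q\Delta_q^2$ over all paid requests is the charge, which is at most $V$. Blocks of the same level are disjoint, so the squared distances of all draws total at most $\ell V$.

Replace each of the at most $k$ draws by the process of Lemma 2(ii), and let $P_0,P_0'$ be the resulting view laws. By Lemma 1, this pair is $W$-Gaussian. Put $\gamma'=6k\gamma$, which leaves room for Appendix E. Coupling the draws one at a time shows that $\mathrm{TV}(P,P_0)$ and $\mathrm{TV}(P',P_0')$ are at most $4k\gamma\le\gamma'$.

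A maximal coupling gives a randomized map from $P_0'$ to $P'$ that changes its input $x$ with probability $f(x)$, where $\mathbb E_{P_0'}f\le\gamma'$. Let $\widetilde P$ be the image of $P_0$ under this map. Then $(\widetilde P,P')$ is $W$-Gaussian.

Data processing gives $\mathbb E_{P_0'}(dP_0/dP_0')^2\le e^W$. By Cauchy–Schwarz, $\mathbb E_{P_0}f\le e^{W/2}\sqrt{\gamma'}$. Therefore
$$\mathrm{TV}(P,\widetilde P)\le\gamma'+e^{W/2}\sqrt{\gamma'}\le2e^{W/2}\sqrt{\gamma'}=\sqrt\eta\,\delta\le\delta. \qquad∎$$

### C. Proof of Theorem 2

Note that $\sigma^2\ge r/V\ge\xi^{-2}$. Let $D$ consist of $n=\lceil\sigma^2/\xi^2\rceil$ independent uniform records. Independently, choose $J$ and a row index $\iota$ uniformly. Let $e\in\{-1,1\}^N$ be row $\iota$, and let $D'$ be $D$ without that row.

Run the scheme on $D$ with workload $J$. Let $T$ be the sequence of responses and $\omega$ the sequence of all beacon values. Put
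$$G=(\iota,D',J,\omega),\qquad \mathcal I=I(e;T\mid G).$$
The record $e$ is uniform and independent of $G$. Let $\mathcal F_m$ be generated by $G$ and the first $m$ responses $T_{\le m}$.

**Step 1: Privacy bounds the information.** Condition on $(\iota,D',J)$, and let $O=(\omega,T)$ be the view. For each value of $e$, Definition 1 supplies a law $\widetilde P_e$ within $\delta$ of the law of $O$, with $\mathrm{KL}(\widetilde P_e\Vert P')\le W/2$. The law $P'$ does not depend on $e$. Hence $\widetilde O\sim\widetilde P_e$ satisfies $I(e;\widetilde O)\le W/2$.

Couple $O$ and $\widetilde O$ so that they differ with probability at most $\delta$. Conditioning on the indicator of that event gives
$$H(e\mid\widetilde O)\le H_2(\delta)+\delta N\ln2+H(e\mid O).$$
Averaging over $(\iota,D',J)$, we obtain
$$\mathcal I\le W/2+\delta N+H_2(\delta).$$
It remains to prove $2\mathcal I\ge(1-10\xi)\ell V$. We may assume $\mathcal I\le\ell V$.

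**Step 2: The analyst's estimates.** Define martingales $X_j(m)=\mathbb E[e_j\mid\mathcal F_m]$. They start at zero, and we denote their final values by $X_j(\infty)$. The $e_j$ are independent given $G$, so Pinsker's inequality yields
$$\sum_j\mathbb EX_j(\infty)^2\le2\sum_jI(e_j;T\mid G)\le2\mathcal I. \tag{1}$$

Put $x_t(m)=X_{j_t}(m)$. These are also martingales, because $J$ is part of $G$. The $j_t$ are distinct, so
$$\sum_t\mathbb Ex_t(\infty)^2\le2\mathcal I. \tag{2}$$

Suppose $t$ is not asked among the first $m_t$ requests. Then $j_t$ is independent of the collection consisting of $e$, $T_{\le m_t}$ and the other entries of $G$. So it is independent of the vector $X(m_t)$, and $\mathbb Ex_t(m_t)^2$ is the average of $\mathbb EX_j(m_t)^2$ over group $t$. Second moments of martingales do not decrease. For any such fixed times $m_t$, (1) therefore gives
$$\sum_t\mathbb Ex_t(m_t)^2\le2\mathcal I/M. \tag{3}$$

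**Step 3: Accuracy forces correlation.** Let $L=\sigma/\sqrt\xi+1$, and let $f$ clip its argument to $[-L,L]$. Consider any response $\widetilde Q$ to $t$, and put
$$z=\widetilde Q-Q_{j_t}(D),\qquad u=f\big(\widetilde Q-Q_{j_t}(D')\big)=f(z+e_{j_t}).$$
Accuracy gives $\mathbb Ez^2\le\sigma^2$, so $\mathbb Eu^2\le(\sigma+1)^2$. With $\psi(z)=\frac12(f(z+1)+f(z-1))$, we have
$$u\,e_{j_t}=\tfrac12\big(f(z+1)-f(z-1)\big)+e_{j_t}\psi(z).$$

The first term is nonnegative. It equals one when $|z|\le\sigma/\sqrt\xi$, which has probability at least $1-\xi$.

The function $\psi$ is odd and 1-Lipschitz, so $|\psi(z)|\le|z|$. The index $\iota$ is independent of $(D,J,z)$, and $\mathbb EQ_{j_t}(D)^2=n$. Hence
$$\big|\mathbb E[e_{j_t}\psi(z)]\big|=\tfrac1n\big|\mathbb E[Q_{j_t}(D)\psi(z)]\big|\le\sigma/\sqrt n\le\xi .$$

If the response is among the first $m$, then $u$ is $\mathcal F_m$-measurable. Thus
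$$\mathbb E[u\,x_t(m)]=\mathbb E[u\,e_{j_t}]\ge1-2\xi. \tag{4}$$

**Step 4: Choosing a level.** Let $\tau_i(t)$ be the time at which the phase of the level-$i$ block containing $t$ ends. Put $\tau_{-1}(t)=0$. Martingale increments are orthogonal, so by (2) some level $i\in\{0,\dots,\ell-1\}$ satisfies
$$\sum_t\mathbb E\big(x_t(\tau_i(t))-x_t(\tau_{i-1}(t))\big)^2\le2\mathcal I/\ell .$$

Fix this level. Let $u_t$ be the variable $u$ of Step 3 for the response to $t$ in its level-$i$ review. By (4) and Cauchy–Schwarz,
$$(1-2\xi)k\le(\sigma+1)\sqrt{2\mathcal Ik/\ell}+\sum_t\mathbb E\big[u_t\,x_t(\tau_{i-1}(t))\big]. \tag{5}$$
The last sum vanishes if $i=0$. We next bound it for $i\ge1$.

**Step 5: A review barely correlates with earlier estimates.** Let the phase of the level-$(i-1)$ block containing $t$ occupy the times $(\alpha_t,\beta_t]$. Thus $\beta_t=\tau_{i-1}(t)$, and $t$ is not asked up to time $\alpha_t$. By (3),
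$$\sum_t\mathbb E[u_t\,x_t(\alpha_t)]\le(\sigma+1)\sqrt{2\mathcal Ik/M}. \tag{6}$$

Put
$$d_t=x_t(\beta_t)-x_t(\alpha_t),\qquad v_t=\mathbb E[u_t\mid\mathcal F_{\beta_t}]-\mathbb E[u_t\mid\mathcal F_{\alpha_t}].$$
The increment $d_t$ is $\mathcal F_{\beta_t}$-measurable and has mean zero given $\mathcal F_{\alpha_t}$. So $\mathbb E[u_td_t]=\mathbb E[v_td_t]$. Also, $\sum_t\mathbb Ed_t^2\le2\mathcal I$ by (2).

Fix a level-$i$ block, and let $R$ be the responses in its review. For $t$ in the block, $u_t$ is a function of $(G,R)$ with values in $[-L,L]$. Apply Pinsker's inequality to the conditional laws of $R$ given $\mathcal F_{\beta_t}$ and given $\mathcal F_{\alpha_t}$. This gives
$$\mathbb Ev_t^2\le2L^2\,I\big(R;T_{(\alpha_t,\beta_t]}\mid G,T_{\le\alpha_t}\big). \tag{7}$$

Let the review begin after time $m$, and let $S$ be the state at that time. The information term in (7) depends only on the child containing $t$. The phases of the $r$ children are disjoint and end by time $m$. By the chain rule, their information terms sum to at most $I(R;T_{\le m}\mid G)$.

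The pair $(G,e)$ determines the dataset, the requests and the beacon. Given $(G,e,S)$, the review therefore depends only on fresh coins, and is independent of $T_{\le m}$. Hence
$$I(R;T_{\le m}\mid G)\le I(e,S;T_{\le m}\mid G)\le\mathcal I+B .$$
This is the only use of the memory bound.

There are $k/r^i$ level-$i$ blocks, and each child has $r^{i-1}$ members. Summing (7) gives $\sum_t\mathbb Ev_t^2\le2L^2k(\mathcal I+B)/r$. By Cauchy–Schwarz,
$$\sum_t\mathbb E[u_td_t]\le L\sqrt{2(\mathcal I+B)/r}\,\sqrt{2\mathcal Ik}. \tag{8}$$

**Step 6: Conclusion.** Combining (5), (6) and (8),
$$(1-2\xi)k\le\sqrt{2\mathcal Ik}\left(\frac{\sigma+1}{\sqrt\ell}+\frac{\sigma+1}{\sqrt M}+L\sqrt{\frac{2(\mathcal I+B)}r}\right).$$
We have $M\ge\ell/\xi^2$, $L\le(\sigma+1)/\sqrt\xi$ and $2(\mathcal I+B)/r\le\xi^3/\ell$. So each of the last two terms in the bracket is at most $\xi$ times the first. Also $\sigma+1\le(1+\xi)\sigma$. Thus
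$$2\mathcal I\ge\frac{\ell k}{\sigma^2}\cdot\frac{(1-2\xi)^2}{(1+\xi)^2(1+2\xi)^2}\ge(1-10\xi)\,\ell V. \qquad∎$$

### D. Proof of Corollary 1

For the upper bound, let $\ell$ be the ceiling on the right-hand side. Then $\ell\le\lceil\log_2k\rceil$ and $\lceil k^{1/\ell}\rceil\le2B/(c_0\ln^2k)$. With $\delta=k^{-3}$ we have $\ell b=O(\ln^2k)$, where the constant depends only on $V$ and $\eta$. For large $c_0$, the state in Theorem 1 therefore fits in $B$ bits.

For the lower bound, take
$$\xi=\eta/20,\qquad r=\lfloor c_0B\ln k\rfloor,\qquad \ell=1+\left\lfloor\frac{\ln k}{\ln(c_0B\ln k)}\right\rfloor .$$
Then $2\le\ell\le1+\ln k$ and $r^{\ell-1}\le k$. Also, $\ell$ is at least the ceiling on the left-hand side. Since $B\ge\ln k$, the hypothesis of Theorem 2 holds for large $c_0$. Its workloads have $r^{\ell-1}$ paid requests and charge $V$, so they are $(k,V)$-workloads. Finally, $N=O(k\ln k)$, so $2\delta N+2H_2(\delta)\le\eta V/2$ for large $k$. This gives $h(k,B)\ge(1-\eta)\ell$.

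For $B=\lfloor k^\beta\rfloor$, both fractions in the corollary tend to $1/\beta$. If this is not an integer, both ceilings eventually equal $\lceil1/\beta\rceil$. Now let $\eta\to0$. ∎

### E. Proof of Proposition 1

Run Algorithm 1 with every $\sigma^2$ divided by $1+\eta$, and with $V$ replaced by $(1+\eta)V$ in its parameters. This changes $b$ by at most a constant factor.

For each possible block, specified by its queries and weights, we fix a table $\omega_1,\dots,\omega_K$ of beacon values. To draw a seed, the server picks a uniform table entry, uses it as the beacon, and stores its index along with the seed. On dataset $D$, let $P_D$ be the law of the outcome with a true beacon, and let $P_D^K$ be its law with the table.

Given $\omega$, the pair $(\kappa,Y)$ has finite support. For neighbors $D,D'$, give an outcome the *label* $\lfloor\rho/\gamma\rfloor$, where
$$\rho=\frac{P_D(\kappa,Y\mid\omega)}{P_D(\kappa,Y\mid\omega)+P_{D'}(\kappa,Y\mid\omega)} .$$
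There are at most $2/\gamma$ labels.

*Choosing the table.* Sample its entries independently. Each label probability under $P_D^K$ or $P_{D'}^K$ is an average of $K$ independent variables in $[0,1]$. Each first or second moment of the coordinates of $Y-\theta$, including mixed moments, is an average of $K$ independent conditional expectations. By Lemma 2(i) and Jensen's inequality, these have bounded subexponential norm.

By Bernstein's inequality and a union bound, some table of size
$$K=O\big(\gamma^{-4}\ln(kd|\mathcal D|/\gamma)\big)$$
brings all these quantities within $\gamma^2$ of their true-beacon values, for all datasets and neighbor pairs. Fix such a table. Its index takes $O(b+\ln\ln(3d|\mathcal D|))$ bits.

*Privacy.* The label laws under $P_D$ and $P_D^K$ are within $\gamma$ in total variation, and likewise for $D'$. Let $A=(P_D^K+P_{D'}^K)/2$. The two table laws have densities $2\rho$ and $2(1-\rho)$ with respect to $A$. Resampling an outcome from $A$ conditioned on its label therefore moves each of them by at most $\gamma$.

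So one randomized map takes $P_D$ and $P_{D'}$ to within $2\gamma$ of $P_D^K$ and $P_{D'}^K$, respectively. Lemma 2(ii) then holds for the table with $6\gamma$ in place of $4\gamma$, which Appendix B already allows.

*Accuracy.* On a fixed workload, different blocks are independent. One coordinate of a response involves at most $k$ decoded errors, and their second-moment matrix is entrywise within $\gamma^2$ of the identity. The mean squared error is therefore at most $(1+k\gamma^2)\sigma^2/(1+\eta)$. This is at most $\sigma^2$, because $k\gamma^2\le\eta$. ∎
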